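# HOW MANY TYPES OF GENERATORS DOES A NEAR-OPTIMAL PLAN NEED? A SHARP BOUND FOR UNBOUNDED NON-LINEAR COVERING KNAPSACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the COVERING problem of alternating current power generation, one buys any number of units of $n$ generator types, at minimum cost, so that the norm of the total output reaches a given demand. We ask how much the cost can rise when only $s$ types may be used, and prove that the worst-case factor is exactly $2^s/(2^s-1)$ for every $s\ge 1$. The upper bound holds for every norm in every dimension. Hence $\lceil\log_2(1+1/\epsilon)\rceil$ types are sufficient, and in the worst case necessary, for a $(1+\epsilon)$-approximate plan. This gives an approximation scheme in which the exponent of $n$ is this logarithm, instead of $2/\epsilon$. When the norm is given by an oracle and the dimension is unrestricted, we prove unconditionally that this exponent is optimal for every $\epsilon\in(0,1)$. For the Euclidean norm in unrestricted dimension, the weighted $k$-clique problem reduces to $(1+\epsilon)$-approximation when $\epsilon<1/(2^k-1)$, and there is a converse reduction when $\epsilon>1/(2^k-1)$.

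**Keywords.** Complex power, unbounded covering Knapsack, sparse solutions, integer Carathéodory bounds, approximation scheme.

## 1. INTRODUCTION

### 1.1. Motivation and problem model

Nguyen [11] introduced the following model of power generation. There are $n$ types of generators. A unit of type $j$ costs $c_j$ and produces a complex power $d_j$, whose coordinates are its active and reactive parts. Any number of units may be bought, and the magnitude of their total output must reach a demand $C$. We study the problem for an arbitrary norm $\|\cdot\|$ on $\mathbb R^r$:

$$\text{COVERING}\qquad \min\ \sum_{j=1}^n c_jx_j \quad\text{subject to}\quad \Big\|\sum_{j=1}^n d_jx_j\Big\|\ge C,\qquad x\in\mathbb Z_+^n .$$

Here the $c_j$ are positive integers, $d_j\in\mathbb Z^r\setminus\{0\}$, and $C>0$. The model of [11] has $r=2$, the Euclidean norm, and nonnegative $d_j$.

A planner has reasons to keep the number of types small, since each type needs its own suppliers, spare parts and staff. In the continuous relaxation this restriction is free: it is shown in [11] that some optimal fractional solution uses at most two types. The $(1+\epsilon)$-approximate integer plans constructed there, however, may use $\lceil 2/\epsilon\rceil+2$ types. This suggests the question that we answer.

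*How much more than the optimum can an integer plan be forced to cost if it may use only $s$ types?*

### 1.2. Related work

The packing counterpart of COVERING was studied with binary variables by Woeginger [13] and by Yu and Chau [14]. Nguyen [11] gave polynomial-time approximation schemes (PTASs) for both problems with unbounded variables, and asked for an extension to more than two squares. The scheme for COVERING examines $O(n^{\lceil 2/\epsilon\rceil})$ partial plans. Schemes for fixed $r$, and for binary variables, were later developed in [5, 12]. To our knowledge, the exponent of $n$ in these schemes grows at least linearly with $1/\epsilon$.

Restrictions on the number of types have been considered for *linear packing* problems. Kohli and Krishnamurti [6] found the tight factor $1.691\ldots$ for a single type in the unbounded Knapsack problem. Further results are due to Chirkov and Shevchenko [3] and, for several constraints, to Chirkov, Gribanov and Zolotykh [2].

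Eisenbrand and Shmonin [4] bounded the support of exact solutions of integer programs by exchanging two subsets with equal sums. We use an approximate form of their exchange. Together with rounding, their idea already leads to bounds of order $\log(1/\epsilon)$ for one linear constraint; our concern is the exact bound.

The closest work is that of Kuhlmann, Oertel and Weismantel [8], who approximate elements of a semigroup by sparse combinations of its generators, using the pigeonhole principle repeatedly. For positive numbers with smallest generator $a_1$, they place the worst additive error of $s$ generators between $2^{-s}a_1$ and $2^{1-s}a_1$. They also show that the lower value is not the right one for $s=2$. Their problem has no separate objective function and allows errors of either sign, whereas our plans must remain feasible.

### 1.3. Our contribution and technique

Let $\mathrm{OPT}$ be the optimal cost, and let $\mathrm{OPT}_s$ be the least cost of a feasible plan with at most $s$ non-zero components.

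**Theorem 1.** *For every instance of COVERING and every integer $s\ge1$,*
$$\mathrm{OPT}_s\le \frac{2^s}{2^s-1}\,\mathrm{OPT}.$$
*For no $s$ can the factor be reduced, even when $n=s+1$ and the outputs $d_j$ are positive integers.*

Thus, in the model of [11] as well as in the general model, the number of types needed to guarantee a factor of $1+\epsilon$ is exactly
$$s(\epsilon)=\lceil\log_2(1+1/\epsilon)\rceil .$$
For example, seven types always come within one percent of the optimum, and six do not. The same number determines the cost of finding such a plan.

**Theorem 2.** *Let $\epsilon>0$, $s=s(\epsilon)$ and $Q=\lceil 2C/\min_j\|d_j\|\rceil$. A $(1+\epsilon)$-approximate plan with at most $s$ types can be found with $O(2^{s^2}n^{s}\log(Q+1))$ evaluations of the norm. In particular, Euclidean COVERING has a PTAS even when $r$ is part of the input.*

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Suppose that the norm is accessible only through an evaluation oracle and that $r$ is unrestricted. Every randomized algorithm that finds a $(1+\epsilon)$-approximate plan with probability at least $1/2$ needs $\Omega(n^{s(\epsilon)})$ evaluations in the worst case. This holds even when $Q$ is bounded in terms of $\epsilon$.*

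For the Euclidean norm we relate the exponent to that of a standard problem. The terms are defined in Section 1.4.

**Theorem 4.** *Fix an integer $k\ge2$ and numbers $\epsilon>0$ and $\alpha\ge3$. Consider Euclidean COVERING with $r$ part of the input.*

*i) If $\epsilon<1/(2^k-1)$, a $(1+\epsilon)$-approximation algorithm with exponent $\alpha$ yields an algorithm with exponent $\alpha$ for WEIGHTED $k$-CLIQUE.*

*ii) If $\epsilon>1/(2^k-1)$, an algorithm with exponent $\alpha$ for WEIGHTED $k$-CLIQUE yields a $(1+\epsilon)$-approximation algorithm with exponent $\alpha$.*

*Moreover, the problem has no efficient PTAS unless $\mathrm{FPT}=\mathrm{W}[1]$.*

Theorem 4 is in the spirit of the equivalence between two-dimensional Knapsack and $k$-SUM proved by Bringmann, Kulik and Węgrzycki [1]. There $k$ is about $1/\epsilon$, while here it is about $\log_2(1/\epsilon)$.

The main step is the upper bound in Theorem 1. Reducing a plan from $t$ types to $t-1$ by an exchange uses a fraction $2^{-t}$ of the budget. These losses, summed over $t>s$, may consume the whole margin $2^{-s}$. Nothing then seems to be left for the very cheap types, to which the exchange does not apply. We resolve this by measuring the output of each type relative to the best cheap type. Money spent in an exchange then buys at least as much output as it would have bought in cheap units, so the margin only has to be paid once.

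### 1.4. Basic notions

A *plan* is a vector $x\in\mathbb Z_+^n$. It *uses* the types in its support $\operatorname{supp}x$. For a set $A$ of types, $x_A$ agrees with $x$ on $A$ and is zero elsewhere. We write $e_j$ for the $j$-th unit vector and $Dx$ for $\sum_j d_jx_j$. A plan is *$(1+\epsilon)$-approximate* if $\|Dx\|\ge C$ and $c^Tx\le(1+\epsilon)\mathrm{OPT}$. A PTAS is *efficient* if its running time is a function of $\epsilon$ times a fixed polynomial in the input size. In Euclidean instances, $C$ is an integer.

An instance of WEIGHTED $k$-CLIQUE consists of disjoint nonempty sets $U_1,\dots,U_k$ with $N$ vertices in total, an integer weight $\omega(u,v)$ for each pair of vertices from different sets, and an integer $W$. A *transversal* contains one vertex from each set. The question is whether the pairs of some transversal have total weight at least $W$.

Let $L$ bound the bit length of all numbers in an instance, including $N$, or $n$ and $r$. An algorithm has *exponent* $\alpha$ if it runs in time $N^\alpha L^{O(1)}$ for the clique problem, or $(n+r)^\alpha L^{O(1)}$ for COVERING. The constants may depend on $k$ and $\epsilon$.

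## 2. PLANS WITH FEW TYPES

In this section we prove Theorem 1. We begin with a single exchange.

**Lemma 1.** *Let $c\in\mathbb R_{>0}^n$, $g\in\mathbb R^n$ and $\delta>0$. Let $z$ be a plan that uses $t\ge1$ types, each with $c_j>\delta$, and suppose that $c^Tz\le(2^t-1)\delta$. Then there is a plan $z'$ with*
$$\operatorname{supp}z'\subsetneq\operatorname{supp}z,\qquad g^Tz'\ge g^Tz,\qquad c^Tz'\le c^Tz+\delta .$$

*Proof.* The $2^t$ numbers $c^Tz_A$, for $A\subseteq\operatorname{supp}z$, lie in $[0,(2^t-1)\delta]$. Hence $|c^Tz_A-c^Tz_B|\le\delta$ for two distinct sets $A$ and $B$. After removing their common elements, we may assume that they are disjoint. Neither is empty, since otherwise the other would be a nonempty set of cost at most $\delta$. Name them so that $g^Tz_A\ge g^Tz_B$, and take $z'=z+z_A-z_B$. ∎

**Lemma 2.** *Let $c\in\mathbb R_{>0}^n$, $w\in\mathbb R^n$ and $s\ge1$. For every plan $x$ there is a plan $y$ with $\operatorname{supp}y\subseteq\operatorname{supp}x$ such that*

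*i) $w^Ty\ge w^Tx$ and $c^Ty\le\frac{2^s}{2^s-1}\,c^Tx$;*

*ii) $y=z+qe_j$ for some type $j$, some $q\in\mathbb Z_+$, and some plan $z$ that uses at most $s-1$ types and fewer than $2^s$ units.*

*Proof.* We may assume that $x\ne0$, and scale $c$ so that $c^Tx=2^s-1$. Our budget is then $2^s$. Call a type $j\in\operatorname{supp}x$ *large* if $c_j>1$, and *small* otherwise. Define
$$\rho=\max\big(\{0\}\cup\{w_j/c_j : j\text{ small}\}\big),\qquad g=w-\rho c .$$
For every plan $y$ we have
$$w^Ty-w^Tx=(g^Ty-g^Tx)+\rho\,\big(c^Ty-(2^s-1)\big).$$
To obtain i), it therefore suffices to ensure that
$$g^Ty\ge g^Tx,\qquad c^Ty\le2^s,\qquad\text{and}\qquad c^Ty\ge2^s-1\ \text{ if }\rho>0. \tag{1}$$

Let $z$ be the restriction of $x$ to the large types. Since $g_j\le0$ for all small $j$, we have $g^Tz\ge g^Tx$. We modify $z$ only through Lemma 1. This inequality is therefore preserved, and $z$ continues to use only large types.

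Write $t=|\operatorname{supp}z|$. While $t>s$, apply Lemma 1 with $\delta=2^{s-t}$. We claim that this is possible and that throughout this process
$$c^Tz\le 2^s-1+2^{\,s-\max\{t,s\}}. \tag{2}$$
Initially $c^Tz\le 2^s-1$, so (2) holds. If $t>s$, then $\delta\le1/2$, and (2) gives
$$c^Tz\le2^s-1+\delta\le2^s-\delta=(2^t-1)\delta .$$
Thus Lemma 1 applies. The new plan costs at most $2^s-1+2^{s-(t-1)}$ and uses $t'\le t-1$ types. Since $\max\{t',s\}\le t-1$, it satisfies (2).

At the end, $z$ uses at most $s$ types and $c^Tz\le2^s$. There are three cases.

**Case I:** $z$ uses exactly $s$ types and $c^Tz>2^s-1$. Then $y=z$ satisfies (1).

**Case II:** $z$ uses at most $s-1$ types. If $\rho=0$, take $y=z$. Otherwise choose a small type $j$ with $g_j=0$, and let
$$y=z+\Big\lfloor\frac{2^s-c^Tz}{c_j}\Big\rfloor e_j .$$
Then $g^Ty=g^Tz$, and $c_j\le1$ implies $2^s-1<c^Ty\le2^s$. So (1) holds.

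**Case III:** $z$ uses exactly $s$ types and $c^Tz\le2^s-1$. Apply Lemma 1 once more, with $\delta=1$. The resulting plan uses at most $s-1$ types and costs at most $2^s$, and we continue as in Case II.

In every case, $y$ contains fewer than $2^s$ large units, because each costs more than $1$. This gives ii), where in Case I we split off any one of the $s$ types as $qe_j$. ∎

All our lower bounds for COVERING use the next observation. Put $V_k=\sum_{i=1}^k3^i$.

**Lemma 3.** *If $X\in\mathbb Z_+^k$ satisfies $\sum_{i=1}^k2^{i-1}X_i\le2^k-1$ and $X\ne(1,\dots,1)$, then $\sum_{i=1}^k3^iX_i\le V_k-1$.*

*Proof.* Let $X\in\mathbb Z_+^k$ maximize $\sum_i3^iX_i$ subject to $\sum_i2^{i-1}X_i\le2^k-1$. Clearly $X_k\le1$. If $X_i\ge2$ for some $i<k$, replacing two units of index $i$ by one of index $i+1$ preserves the constraint and increases the objective. Hence all $X_i\le1$, and the all-ones vector is the unique maximizer. ∎

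*Proof of Theorem 1.* Let $x^*$ be an optimal plan. Choose a supporting functional of the norm at $Dx^*$, that is, a vector $\theta$ with $\theta^Tv\le\|v\|$ for all $v$ and $\theta^TDx^*=\|Dx^*\|$. Apply Lemma 2 to $x^*$ with $w_j=\theta^Td_j$. The resulting plan $y$ uses at most $s$ types and has the required cost. It is feasible because
$$\|Dy\|\ge w^Ty\ge w^Tx^*=\|Dx^*\|\ge C. \tag{3}$$

For tightness, let $K$ be a positive integer and $M=K2^s$. Take types $0,1,\dots,s$ with
$$c_0=d_0=1,\qquad c_i=K2^{i-1},\quad d_i=M3^i\quad(1\le i\le s),\qquad C=MV_s+1 .$$
The all-ones plan is feasible, so $\mathrm{OPT}\le K(2^s-1)+1$.

Let $x$ be a feasible plan of cost less than $K2^s$. Then $x_0<M$ and $\sum_{i\ge1}2^{i-1}x_i\le2^s-1$. If $(x_1,\dots,x_s)\neq(1,\dots,1)$, Lemma 3 bounds the output by $M(V_s-1)+x_0<C$. Thus $x_1=\dots=x_s=1$, and feasibility forces $x_0\ge1$. So $x$ uses $s+1$ types, and
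$$\frac{\mathrm{OPT}_s}{\mathrm{OPT}}\ge\frac{K2^s}{K(2^s-1)+1}.$$
Letting $K\to\infty$ finishes the proof. ∎

The result can also be stated as a sharp approximate Carathéodory theorem for Knapsack polytopes.

**Corollary 1.** *Let $c\in\mathbb R_{>0}^n$, $H>0$ and $s\ge1$. Every plan of cost at most $(1-2^{-s})H$ is a convex combination of plans that use at most $s$ types and cost at most $H$. The constant $1-2^{-s}$ is best possible.*

*Proof.* If a plan were not such a combination, some $w$ would strictly separate it from this finite set of plans, contradicting Lemma 2. If the statement held with a larger constant $\beta$, convexity of the norm would give $\mathrm{OPT}_s\le\mathrm{OPT}/\beta$ for all instances, contradicting Theorem 1. ∎

**Remark 1.** No logarithmic bound holds for the PACKING problem of [11], which maximizes profit subject to $\|Dx\|_2\le C$. This follows from the usual encoding of an equation in two dimensions (see [9]). For $0\le j\le s$, take a type of unit profit with
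$$b_j=(s+1)(s+2)^j-\sum_{i=0}^s(s+2)^i,\qquad d_j=M(3,4)+b_j(4,-3),$$
where $M=2\max_j|b_j|$, and let $C=5(s+1)M$. A plan with $p$ units has $\|Dx\|_2^2=25(M^2p^2+(b^Tx)^2)$. If it is feasible and $p>s$, then $p=s+1$ and $b^Tx=0$. By uniqueness of expansions in base $s+2$, the only such plan is the all-ones plan. So $s$ types lose at least a fraction $1/(s+1)$ of the optimal profit.

## 3. APPROXIMATION SCHEME FOR COVERING

We now prove Theorem 2. The functional $\theta$ depends on the unknown optimum, but the algorithm does not need it. By part ii) of Lemma 2, it is enough to list short partial plans and complete each with a single type.

---

**Algorithm 1** Few-Types-PTAS

**Require:** An instance of COVERING and an accuracy $\epsilon>0$

**Ensure:** A $(1+\epsilon)$-approximate plan with at most $s(\epsilon)$ types

1. $s\leftarrow\lceil\log_2(1+1/\epsilon)\rceil$; $\ \mathcal Y\leftarrow\emptyset$
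2. $\mathcal Z\leftarrow\{z\in\mathbb Z_+^n : |\operatorname{supp}z|\le s-1,\ \sum_jz_j<2^s\}$
3. **for** each $z\in\mathcal Z$ and each $j\in\{1,\dots,n\}$ **do**
4. &emsp; Find the least $q\in\mathbb Z_+$ with $\|Dz+qd_j\|\ge C$
5. &emsp; Add $z+qe_j$ to $\mathcal Y$
6. **return** a cheapest plan in $\mathcal Y$

---

*Proof of Theorem 2.* Every plan in $\mathcal Y$ is feasible and uses at most $s$ types. The plan $y$ in (3) has the form $z+qe_j$ with $z\in\mathcal Z$. For this pair $(z,j)$, Step 4 selects a multiplicity of at most $q$. The returned plan therefore costs at most
$$c^Ty\le\Big(1+\frac1{2^s-1}\Big)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

Each $z\in\mathcal Z$ is a sum of $s-1$ vectors $ae_j$ with $0\le a<2^s$, so $|\mathcal Z|\le(2^sn)^{s-1}$. In Step 4, if $z$ is feasible then $q=0$. Otherwise, by convexity, the numbers $q\ge0$ with $\|Dz+qd_j\|<C$ form an interval containing $0$. This interval excludes $Q$, since
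$$\|Dz+Qd_j\|\ge Q\|d_j\|-\|Dz\|>C .$$
Doubling followed by bisection finds $q$ with $O(\log(Q+1))$ evaluations, which gives the stated total.

In the Euclidean case $Q\le2C$, and each test is an exact comparison of the integers $\|Dx\|_2^2$ and $C^2$. It takes time polynomial in the input size. ∎

**Remark 2.** The upper bound of Theorem 1 and the guarantee of Algorithm 1 remain valid for any nonnegative concave cost $\phi$ on $\mathbb R_+^n$ that is strictly increasing in each variable. This covers volume discounts and a fixed capital cost for each type used. Indeed, restrict attention to the types in $\operatorname{supp}x^*$, and let $c$ be a supergradient of $\phi$ at $x^*$. Monotonicity gives $c>0$, and $\phi(0)\ge0$ gives $c^Tx^*\le\phi(x^*)$. The plan $y$ of Lemma 2 then satisfies
$$\phi(y)\le\phi(x^*)+c^T(y-x^*)\le\frac{2^s}{2^s-1}\,\phi(x^*).$$

## 4. THE EXPONENT OF THE RUNNING TIME

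### 4.1. Norms given by an oracle

As is customary for oracle lower bounds (see, e.g., [10]), we hide one good solution in a function that otherwise gives no information about it. To reach the exact exponent we must hide all $s$ of its types, including one so cheap that a near-optimal plan can afford many copies of it.

*Proof of Theorem 3.* Let $s=s(\epsilon)\ge2$ and $k=s-1$. Then $\epsilon<1/(2^k-1)$, so we can fix a positive integer $K$ with
$$(1+\epsilon)\big(K(2^k-1)+1\big)<K2^k. \tag{4}$$
There are $n=sm$ types $(i,v)$, where $0\le i\le k$ and $1\le v\le m$. Their outputs are the unit vectors of $\mathbb R^n$, so that $Dx=x$. A unit of type $(0,v)$ costs $1$, and a unit of type $(i,v)$ with $i\ge1$ costs $K2^{i-1}$.

Put $M=k2^k$, $\gamma=1/(4K)$ and $\beta=1-\gamma/(2k)\ge7/8$. For $x\in\mathbb R^n$, let
$$X_i=\sum_{v=1}^m|x_{i,v}|,\qquad \mu=\max_{1\le i\le k}X_i ,$$
and define the norm
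$$f(x)=M\sum_{i=1}^k3^iX_i+(k-1)\mu+\max\{\mu,\,X_0/K\}.$$
For each tuple $T=(T_0,\dots,T_k)\in\{1,\dots,m\}^s$, define
$$\ell_T(x)=\sum_{i=1}^k(M3^i+\beta)\,|x_{i,T_i}|+\gamma\,|x_{0,T_0}|,\qquad \|x\|_T=\max\{f(x),\ell_T(x)\}.$$
As the maximum of a norm and a seminorm, $\|\cdot\|_T$ is a norm. The demand is $C=MV_k+k+\gamma/2$. Every unit vector has norm at least $1/K$, so $Q$ is bounded in terms of $\epsilon$.

The plan with one unit of each type $(i,T_i)$ has $\ell_T=C$ and costs $K(2^k-1)+1$. By (4), every $(1+\epsilon)$-approximate plan for $\|\cdot\|_T$ costs less than $K2^k$. Say that a point $x$ *exposes* $T$ if $\ell_T(x)>f(x)$.

*Every $(1+\epsilon)$-approximate plan for $\|\cdot\|_T$ exposes $T$.* It suffices to show that $f(x)<C$ for each plan $x$ of cost less than $K2^k$. If $X_1=\dots=X_k=1$, then $X_0<K$ and $f(x)=MV_k+k<C$. Otherwise, Lemma 3 and the bounds $\mu<2^k$ and $X_0/K<2^k$ give
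$$f(x)\le M(V_k-1)+k2^k=MV_k<C .$$

*Every point $x\in\mathbb R^n$ exposes at most $3K$ tuples.* Suppose that $x$ exposes $T$, and let $\Delta=\sum_{i=1}^k(\mu-|x_{i,T_i}|)$, a sum of nonnegative terms. Since $|x_{i,T_i}|\le X_i$,
$$0<\ell_T(x)-f(x)\le\beta(k\mu-\Delta)+\gamma|x_{0,T_0}|-k\mu-\max\{0,X_0/K-\mu\}.$$
Using $(1-\beta)k=\gamma/2$, we obtain
$$\frac{\gamma\mu}2+\beta\Delta+\max\Big\{0,\frac{X_0}K-\mu\Big\}<\gamma|x_{0,T_0}|\le\frac{X_0}{4K}. \tag{5}$$
The three terms on the left are nonnegative, so each can be bounded separately. The third gives $X_0<4K\mu/3$. The first then gives
$$|x_{0,T_0}|>\frac\mu2>\frac{3X_0}{8K},$$
which leaves at most $3K$ choices for $T_0$. The second gives $\beta\Delta<\mu/3$, and so $\Delta<\mu/2$. Hence $|x_{i,T_i}|>\mu/2\ge X_i/2$ for every $i\ge1$, which determines $T_1,\dots,T_k$ uniquely.

Now consider an algorithm that makes at most $p$ queries. Fix its random choices and answer its queries with $f$. The query points and the output together expose at most $3K(p+1)$ tuples. For every other tuple $T$, the run with oracle $\|\cdot\|_T$ is identical, and its output is not $(1+\epsilon)$-approximate. Averaging over the random choices and a uniformly random $T$ gives
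$$\frac12\le\frac{3K(p+1)}{m^s}.$$
Thus $p\ge (n/s)^s/(6K)-1$. ∎

### 4.2. The Euclidean norm

*Proof of Theorem 4.* **Part i).** Take an instance of WEIGHTED $k$-CLIQUE. By adding a constant to all weights and adjusting $W$, we may assume that the weights and $W$ are nonnegative.

We first construct nonnegative integer vectors $p_v$ such that $p_u^Tp_v=\omega(u,v)$ whenever $u$ and $v$ lie in different sets. For each pair $i<i'$, create a block of coordinates indexed by $U_i$. In this block, a vertex $u\in U_i$ has the unit vector $e_u$, a vertex $v\in U_{i'}$ has the vector $(\omega(u,v))_{u\in U_i}$, and all other vertices have zero.

Let $P$ be the largest squared length of these vectors. Every integer $a\ge0$ is a sum of $O(\log(a+2))$ squares, since each power of two is a sum of at most two squares. We give each set $U_i$ one further block, on which the other sets are zero, and use it to make $\|p_v\|_2^2=P$ for all $v\in U_i$. Inner products between different sets are unchanged. Put
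$$V=V_k,\qquad M=3\cdot4^k+kP+2W,\qquad R=2MV+1-kP-2W\ge0,\qquad C=MV+1 .$$
In one last block, give every vertex of $U_1$ a fixed nonnegative integer vector of squared length $R$, and give the other vertices zero. We keep the name $p_v$ for the extended vectors.

Each $v\in U_i$ becomes a type with cost $2^{i-1}$ and output $d_v=(M3^i,p_v)$. A transversal of weight $\omega$, viewed as a plan $x$, costs $2^k-1$ and satisfies
$$\|Dx\|_2^2=M^2V^2+kP+R+2\omega=C^2+2(\omega-W).$$
It is therefore feasible exactly when $\omega\ge W$.

Any other plan of cost at most $2^k-1$ has fewer than $2^k$ units. By Lemma 3, the first coordinate of its output is at most $M(V-1)$. Since $\|p_v\|_2^2\le P+R\le3MV$, such a plan satisfies
$$\|Dx\|_2^2\le M^2(V-1)^2+3\cdot4^kMV\le M^2V^2-M^2V+3\cdot4^kMV<C^2 .$$
Hence $\mathrm{OPT}=2^k-1$ for a yes-instance, and $\mathrm{OPT}\ge2^k$ for a no-instance. If $\epsilon<1/(2^k-1)$, a $(1+\epsilon)$-approximate plan distinguishes the two cases.

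For fixed $k$, the new instance has $n=N$, $r=O(N+L)$ and numbers of $O(L)$ bits, and it is built in time $N^2L^{O(1)}$. This proves i).

The construction also takes time polynomial in $k$. With $\epsilon=2^{-k}$, an efficient PTAS would make WEIGHTED $k$-CLIQUE fixed-parameter tractable. This problem contains the W[1]-hard $k$-clique problem [7]: take $k$ copies of the vertex set, give weight $1$ to adjacent pairs and weight $0$ to all others, and let $W=\binom k2$. The last assertion of the theorem follows.

**Part ii).** Fix an integer $G$ with $2k/G\le\epsilon-1/(2^k-1)$. Compute $\mathrm{OPT}_1$ by bisection for each type, and put $h=\mathrm{OPT}_1/G$. By Theorem 1, $h\le2\,\mathrm{OPT}/G$.

For each vector of allowances $b\in\{0,h,\dots,Gh\}^k$ we form a clique instance. Its set $U_i$ has $n+1$ vertices, which represent the plans
$$0\qquad\text{and}\qquad\lfloor b_i/c_j\rfloor e_j\quad(1\le j\le n).$$
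The weights and the threshold are
$$\omega(u,v)=\|Du\|_2^2+\|Dv\|_2^2+2(k-1)(Du)^T(Dv),\qquad W=(k-1)C^2 .$$
If the plans of a transversal sum to $x$, then $c^Tx\le\sum_ib_i$, and the transversal has weight $(k-1)\|Dx\|_2^2$. So its weight reaches $W$ exactly when $x$ is feasible. Whenever such a transversal exists, we find one with $O(\log n)$ calls to the clique algorithm, by repeatedly halving the sets $U_i$. We return the cheapest plan found over all $b$.

To bound its cost, let $y$ attain $\mathrm{OPT}_k$, with support $\{j_1,\dots,j_t\}$. For $i\le t$, let $b_i$ be $c_{j_i}y_{j_i}$ rounded up to a multiple of $h$, and let $b_i=0$ for $i>t$. This vector $b$ is examined, because $\mathrm{OPT}_k\le\mathrm{OPT}_1=Gh$. The plan $y$ lies in the box whose $j_i$-th side is $[0,\lfloor b_i/c_{j_i}\rfloor]$ and whose other coordinates are zero. By convexity of the norm, some corner of this box is feasible, and every corner is the sum of a transversal. Thus the algorithm finds a feasible plan of cost at most
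$$\sum_ib_i\le\mathrm{OPT}_k+kh\le\Big(1+\frac1{2^k-1}+\frac{2k}G\Big)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT},$$
where we used Theorem 1 again.

The number of vectors $b$ is a constant. The inner products $d_j^Td_{j'}$ are computed once, in time $n^2rL^{O(1)}$. Each clique instance has $O(n)$ vertices and weights of $O(L)$ bits. Since $\alpha\ge3$, the algorithm has exponent $\alpha$. ∎

## 5. CONCLUSION

We have shown that restricting a COVERING plan to $s$ types raises the optimal cost by a worst-case factor of exactly $2^s/(2^s-1)$. For $\epsilon\in(0,1)$, the number $\lceil\log_2(1+1/\epsilon)\rceil$ is both the number of types needed for accuracy $\epsilon$ and the optimal query exponent for general norms. The resulting scheme also answers, for COVERING, the question of [11] about more than two squares, with no bound on their number.

Our running-time lower bounds let the dimension grow with $n$, so they do not show that Algorithm 1 is optimal for a fixed $r$. We have also not tried to optimize the factor $2^{s^2}$ in Theorem 2. Finally, for $1/(2^{k+1}-1)<\epsilon<1/(2^k-1)$, Theorem 4 places the Euclidean problem between the weighted clique problems of sizes $k$ and $k+1$. It would be interesting to locate it exactly.
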